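# Tight and Nearly Tight Cost Bounds for Deterministic Two-Facility Location with Ordinal Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strategyproof mechanisms that locate two facilities on an interval for $n$ agents, where an agent's distance to its second choice is multiplied by $\alpha>1$. Chan, Li and Wang determined the best approximation ratios up to constant factors. We close or nearly close their four gaps for the cost objectives. With private preferences, the best ratio is $(\alpha+1)/2$ for the maximum cost when $n\ge4$, and it tends to $(\alpha+1)/2$ for the total cost as $n$ grows. With private locations and $n\ge5$, the best ratio for the maximum cost is $2\alpha$. For the total cost it is $\alpha(n-2)$ among anonymous mechanisms, and between $\alpha(n-3)$ and $\alpha(n-2)$ in general. We also improve two upper bounds for the utility objectives.

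**Keywords:** Facility location · Strategyproofness · Ordinal preferences.

## 1 Introduction

In a facility location game, a planner places facilities using information held by the agents who will use them. No payments are allowed, so the placement rule itself must discourage lying. The basic question is how well such a *strategyproof* rule can approximate the optimal maximum or total cost [10].

Chan, Li and Wang [3] extended this model to agents who rank the facilities. With two facilities, an agent pays either its distance to its first choice or $\alpha$ times its distance to its second choice, whichever is smaller. Their upper and lower bounds for the cost objectives differ by factors of up to 2 or 4, and they left narrowing these gaps as an open problem.

**Motivation.** Consider a town that builds two schools with different curricula. All the cost guarantees in [3] come from mechanisms that ignore which school each family prefers, and each loses a factor $\alpha$ compared with the case of identical schools. The town would like to know how much of that loss it can recover by using the preferences. The answer depends on exactly the constants left open.

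**Our Contribution.** All our results concern deterministic mechanisms, two facilities and $\alpha>1$. Tables 1 and 2 compare our upper bounds (UB) and lower bounds (LB) with the previous ones.

When locations are public, the loss can be reduced from $\alpha$ to $(\alpha+1)/2$, and no smaller guarantee holds for all $n$. For the maximum cost we give a new mechanism. One agent decides the order of the facilities, and agents near the middle may pull their first choice toward themselves.

When locations are private, preferences give little or no help in the worst case. For $n\ge5$, placing the facilities at the two extreme agents is optimal for the maximum cost. For the total cost it is optimal among anonymous mechanisms, and within a factor $(n-2)/(n-3)$ of optimal among all mechanisms.

*Table 1. Private preferences.*

| Objective | Previous [3] | This paper |
|---|---|---|
| Maximum cost | UB $\alpha$; LB $\max\{1,\frac\alpha2\}$ | UB $\frac{\alpha+1}2$; LB $\frac{\alpha+1}2$ for $n\ge4$ |
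| Total cost | UB $\alpha$; LB $\max\{1,\frac\alpha4\}$ | UB $\frac{\alpha+1}2$; LB $\frac{\alpha+1}2-O(\frac{\alpha-1}n)$ |
| Total utility | UB $\min\{2,\alpha\}$ | UB $\frac{2\alpha}{\alpha+1}$ |

*Table 2. Private locations. The new lower bounds require $n\ge5$.*

| Objective | Previous [3] | This paper |
|---|---|---|
| Maximum cost | UB $2\alpha$; LB $\alpha$ (anonymous) | LB $2\alpha$ (all mechanisms) |
| Total cost | UB $\alpha(n-2)$; LB $\frac{(\alpha+1)(n-2)}2$ (anonymous) | LB $\alpha(n-2)$ (anonymous); LB $\alpha(n-3)$ (all mechanisms) |
| Minimum utility | UB $2$; LB $\frac32$ for $\alpha\ge3$ | UB $\max\{\frac32,\frac2\alpha\}$ |

**Related work.** The closest work is [3], whose bounds we quote from the arXiv version. We have not had access to the text of its journal version [2], and we know of no later improvement of these bounds.

For identical facilities ($\alpha=1$), Procaccia and Tennenholtz [10] proposed the two-extremes mechanism, and Lu et al. [8] proved a linear lower bound for the total cost. Fotakis and Tzamos [4] showed that for $n\ge5$, a deterministic strategyproof mechanism on the line with bounded ratio either has a unique dictator or always selects the two extremes. Section 4.1 borrows tools from [4,8]: image sets and their holes, well-separated instances, and moving agents between coalitions. However, the argument that a facility serving two nearby agents lies between them [4, Proposition 2.2] does not carry over to $\alpha>1$. Our Lemma 2 replaces it. A three-location characterization for anonymous mechanisms is stated in [3] by reference to the proof in [4], and we do not use it.

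In the optional preference model of Yuan et al. [11], each agent accepts a subset of the facilities. For that model, Li et al. [7] select two sites from the locations alone and then use the preferences to assign facilities to sites. Our Mechanism 2 applies their idea. Our Mechanism 3 uses the known one-facility MidOrNearest rule (see [6]). Recent work on other two-facility models includes [5,9], and [1] surveys the area.

## 2 Preliminaries

Each agent $i\in N=\{1,\dots,n\}$ has a location $x_i\in[0,1]$ and a first choice $F_{\sigma_i}$, where $\sigma_i\in\{1,2\}$. A mechanism $f$ maps the profile $(\mathbf x,\boldsymbol\sigma)$ to locations $\mathbf y=\langle y_1,y_2\rangle\in[0,1]^2$ for $F_1$ and $F_2$. The cost and utility of agent $i$ are
$$c_i(\mathbf y)=\min\{|x_i-y_{\sigma_i}|,\ \alpha|x_i-y_{3-\sigma_i}|\},$$
$$u_i(\mathbf y)=\max\Big\{1-|x_i-y_{\sigma_i}|,\ \frac{1-|x_i-y_{3-\sigma_i}|}\alpha\Big\}.$$
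A facility attaining the minimum (or maximum) *serves* the agent.

A mechanism is $r$-approximate for the maximum or total cost if that cost never exceeds $r$ times the optimum. For the minimum or total utility, it must achieve at least $1/r$ times the optimum.

A mechanism is *strategyproof* (SP) if no agent can gain by misreporting its private information. It is *group strategyproof* (GSP) if no joint misreport strictly benefits every member of a coalition. It is *anonymous* if its output is invariant under permutations of the agents.

Throughout, $\alpha>1$ and $\rho=(\alpha+1)/2$. Section 3 treats private preferences, Section 4 treats private locations, and Section 5 allows both.

## 3 Unknown Preferences

Here the locations are public and each agent reports its first choice.

### 3.1 Maximum Cost

Translate the coordinates so that the extreme agents are at the *ends* $0$ and $L$. If $L=0$, we put both facilities there, so assume $L>0$. Define
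$$\lambda=\frac{\alpha+1}{4\alpha},\qquad d_i=\min\{x_i,L-x_i\},\qquad s_i=\min\Big\{\frac{d_i}2,\ \lambda(L-d_i)\Big\}.$$
Agent $i$ is *outer* if $s_i=d_i/2$, and *inner* otherwise. Its *home end* is $0$ if $x_i\le L/2$, and $L$ otherwise. The *leader* $\ell$ is the agent with the largest $s_i$, with ties broken by index. None of these notions depends on the reports.

**Mechanism 1.**

1. Assign the leader's reported first choice to the leader's home end, and the other facility to the other end.
2. Each outer agent $i$ bids $d_i/2$ at its home end.
3. Each inner agent bids at the end to which its reported first choice is assigned. Its bid is $\lambda$ times its distance from that end.
4. Move each facility inward from its end by the highest bid at that end.

The extreme agents are outer, so both ends receive a bid.

**Theorem 1.** *With private preferences, Mechanism 1 is SP and $\frac{\alpha+1}2$-approximate for the maximum cost.*

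*Proof.* Direct calculation gives
$$\tfrac14<\lambda<\tfrac12,\qquad 2\alpha\lambda=\rho,\qquad 4\lambda=1+\tfrac1\alpha,\qquad 1-\lambda\le\alpha\lambda\le\tfrac\alpha2 .$$
Under any reports, agent $i$ bids at most $s_i\le s_\ell\le L/4$. An inner agent has $d_i>2\lambda(L-d_i)$, which implies $d_i>L/3$ and $\alpha d_i>L-d_i$.

Suppose a truthful agent bids $b$ at an end whose highest bid is $p$.

- If it is outer, its distance to the facility of that end is $|2b-p|\le p$.
- If it is inner and at distance $t$ from that end, then $t>p$. Its cost is at most $t-p\le(1-\lambda)t\le\alpha b$.

In particular, every truthful agent pays at most $\alpha s_\ell$.

We first prove strategyproofness. An outer agent other than the leader has no influence, which leaves three cases. In each we write $x$ for the agent's location and use left–right symmetry.

**Case 1.** *An inner agent other than the leader, whose first choice is assigned to $0$.* Its truthful cost is at most $(1-\lambda)x$. Lying withdraws its bid at $0$, which cannot bring its first choice closer. If its second choice moves at all, it moves to distance $(1-\lambda)(L-x)$ from the agent. Using it then costs at least $(1-\lambda)x$, because $\alpha(L-x)\ge\alpha d_i>L-d_i\ge x$.

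**Case 2.** *An outer leader with home end $0$.* Under either report, the facility of end $0$ is at $s_\ell=x/2$. The truthful cost is therefore at most $x/2$. The other facility is always at distance at least $L-3x/2\ge x/2$, so lying does not help.

**Case 3.** *An inner leader with home end $0$.* Its truthful cost is at most $(1-\lambda)x$, and $s_\ell=\lambda(L-x)<x/2$. After a lie, its first choice is at distance at least $L-s_\ell-x=(1-\lambda)(L-x)\ge(1-\lambda)x$. Its second choice costs at least $\alpha(x-s_\ell)>\alpha x/2\ge(1-\lambda)x$.

For the approximation ratio, fix an optimal solution with maximum cost $R$. If $s_\ell\le2\lambda R$, all costs are at most $\rho R$. So assume $s_\ell>2\lambda R$, that is,
$$d_\ell>4\lambda R\quad\text{and}\quad L-d_\ell>2R. \tag{1}$$
Then $L>2R$, so the optimum serves the two ends by different facilities. We denote these facilities and their locations by $z_0$ and $z_L$. An agent served by $z_0$ is within $2R$ of $0$, and within $R+R/\alpha=4\lambda R$ of $0$ if $z_0$ is its second choice. The same holds at $L$. By (1), the optimum serves the leader by the facility of its home end, and that facility is its first choice. Hence the mechanism and the optimum assign the facilities to the same ends.

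By symmetry it suffices to consider agents who bid at $0$. Each such agent $i$ has $x_i\le2R$. This is clear if $z_0$ serves it. If $z_L$ serves it and it is outer, then $x_i\le L-x_i\le2R$. If $z_L$ serves it and it is inner, then $z_L$ is its second choice, and
$$2\lambda x_i\le2\lambda(L-d_i)<d_i\le L-x_i\le4\lambda R.$$

Thus inner agents bid at most $2\lambda R$ and pay at most $\rho R$. The highest bid $p$ at $0$ is at most $R$, so outer agents who prefer the facility of end $0$ pay at most $R$.

It remains to consider an outer agent $i$ who prefers the other facility. If $p\le2\lambda R$, it pays at most $\alpha p\le\rho R$. Otherwise $p$ is the bid of an outer agent $j$, with $x_i\le x_j=2p$ and $L-x_j\ge x_j/(2\lambda)>2R$. So $z_0$ serves both $i$ and $j$. Since $z_0$ is within $R$ of both $0$ and $2p$, we have $|z_0-p|\le R-p$. Therefore
$$|x_i-p|\le R/\alpha+R-p=4\lambda R-p<2\lambda R,$$
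and agent $i$ pays at most $\rho R$. ∎

The matching lower bound comes from a sharper calculation on the instance of [3, Theorem 2].

**Theorem 2.** *With private preferences and $n\ge4$, every SP mechanism has ratio at least $\frac{\alpha+1}2$ for the maximum cost.*

*Proof.* Suppose the ratio is less than $\rho$. Place two agents who prefer $F_1$ at $0$ and $\epsilon$. The others prefer $F_2$, with one at $1-\epsilon$ and the rest at $1$. In the output, some left agent $i$ is at distance at least $\epsilon/2$ from $F_1$.

Consider this profile and the one in which $i$ reports $F_2$. Both have optimum at most $\alpha\epsilon/(\alpha+1)$, so in both the mechanism's maximum cost is less than $\alpha\epsilon/2$. For small $\epsilon$, one facility serves the left pair and the other serves the right group. The right facility must be $F_2$, since $F_1$ would cost someone there at least $\alpha\epsilon/2$.

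So $i$ pays at least $\epsilon/2$ in the first profile. In the second, its distance to $F_1$ is less than $\epsilon/2$. It therefore gains by lying. ∎

### 3.2 Total Cost

For the upper bound we use the two-stage approach of [7].

**Mechanism 2.** Using only the locations, choose sites $p,q$ that minimize $\sum_iD_i$, where $D_i=\min\{|x_i-p|,|x_i-q|\}$. Return whichever of $\langle p,q\rangle$ and $\langle q,p\rangle$ has the smaller reported total cost, taking the first in a tie.

**Theorem 3.** *With private preferences, Mechanism 2 is GSP and $\frac{\alpha+1}2$-approximate for the total cost.*

*Proof.* Let $\Delta_i=c_i(\langle p,q\rangle)-c_i(\langle q,p\rangle)$. The first outcome is chosen exactly when $\sum_i\Delta_i\le0$, and a lie replaces $\Delta_i$ by $-\Delta_i$. If the first outcome is chosen, the agents who want a change have $\Delta_i>0$, and their lies only decrease the sum. The other case is symmetric.

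Agent $i$ pays $D_i$ in one outcome and at most $\alpha D_i$ in the other. So the better outcome costs at most $\rho\sum_iD_i$, and $\sum_iD_i$ is at most the optimum. ∎

For the lower bound we construct a grid of profiles on which a good SP mechanism has essentially only two outcomes.

**Theorem 4.** *Let $k\ge2$ be even and $n\ge2k+1$. With private preferences, every SP mechanism has ratio at least $\frac{\alpha+1}2-\frac{\alpha-1}{2k}$ for the total cost.*

*Proof.* Suppose an SP mechanism has a smaller ratio. Place $k$ agents at $0$, $k$ agents at $\epsilon$, and the rest at $1$. In profile $(u,v)\in\{0,\dots,k\}^2$, the first $u$ agents at $0$ and the first $v$ agents at $\epsilon$ prefer $F_2$. All others prefer $F_1$.

The optimum is always at most $\alpha k\epsilon$. For small $\epsilon$, one facility is therefore near $1$. The other, say $F_t$, is near $0$ and serves all $2k$ left agents whatever their true preferences. From now on we measure in units of $\epsilon$ and write $y$ for the location of $F_t$.

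Let $\phi\in[0,1]$ be the distance from $y$ to the nearest even integer. It is unchanged by reflecting $y$ about $0$ or $1$. Since $|y|\ge\phi$ and $|y-1|\ge1-\phi$, the total cost is at least $k+(\alpha-1)E$, where
$$E=\begin{cases}u\phi+v(1-\phi)&\text{if }t=1,\\ (k-u)\phi+(k-v)(1-\phi)&\text{if }t=2.\end{cases}$$
On the boundary of the grid, one of the two left groups is unanimous. Putting its first choice at the other group shows that the optimum is at most $k$. Hence
$$E<(k-1)/2\quad\text{at every boundary point.} \tag{2}$$

Increasing $u$ or $v$ by one changes a single report from $F_1$ to $F_2$. Let $D,D'$ be that agent's distances to the left facility before and after, and let $t,t'$ be the facility's indices. Strategyproofness in both directions gives three facts.

- (a) If $t=t'$, then $D=D'$, so $\phi$ is unchanged.
- (b) $D=0$ if and only if $D'=0$.
- (c) If $t=2$ and $t'=1$, then $\alpha D\le D'$ and $\alpha D'\le D$, so $D=0$.

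Let $\Pi_1$ be the path of boundary points with $u,v\le k/2$. By (2), $t=1$ on $\Pi_1$, so by (a), $\phi$ has a constant value $\phi_1$ there. Applying (2) at $(0,k/2)$ and $(k/2,0)$ gives $0<\phi_1<1$. Likewise, on the path $\Pi_2$ of boundary points with $u,v\ge k/2$, we have $t=2$ and $\phi=\phi_2\in(0,1)$.

If $y=0$ at some grid point, then by (b) it stays $0$ as $u$ varies. Varying $u$ reaches $\Pi_1\cup\Pi_2$, where $y$ is not an integer, a contradiction. Varying $v$ similarly excludes $y=1$. Thus $D$ is never zero, and by (c), $t$ is nondecreasing in $u$ and $v$. Every point with $t=1$ is therefore connected to $(0,0)$ through such points, and has $\phi=\phi_1$. Similarly, every point with $t=2$ has $\phi=\phi_2$.

So $E$ always equals one of the two affine functions
$$E_1=u\phi_1+v(1-\phi_1),\qquad E_2=(k-u)\phi_2+(k-v)(1-\phi_2).$$
Both equal $k/2$ at the center of $[0,k]^2$. The closed half-planes $E_1\ge k/2$ and $E_2\ge k/2$ therefore share a ray from the center. Follow this ray to the boundary, and round to the nearest grid point on that side. Each function changes by at most $1/2$, which contradicts (2). ∎

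### 3.3 Total Utility

The same two sites give a better guarantee for the total utility.

**Corollary 1.** *With private preferences, there is a GSP mechanism that is $\frac{2\alpha}{\alpha+1}$-approximate for the total utility.*

*Proof.* In Mechanism 2, choose the outcome with the larger reported total utility. The proof of GSP applies with utility differences. Agent $i$ receives $1-D_i$ in one outcome and at least $(1-D_i)/\alpha$ in the other. So the better outcome yields at least $\frac{\alpha+1}{2\alpha}\sum_i(1-D_i)$, and $\sum_i(1-D_i)$ is at least the optimum. ∎

## 4 Unknown Locations

Here the preferences are public and each agent reports its location.

### 4.1 Minimizing the Maximum and Total Costs

The two-extremes mechanism puts $F_1$ at the leftmost report and $F_2$ at the rightmost. It is anonymous. By [3, Theorem 9], it is GSP, $2\alpha$-approximate for the maximum cost, and $\alpha(n-2)$-approximate for the total cost.

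For the lower bounds, assume that $n\ge5$ and **all agents prefer $F_1$**. Fix an SP mechanism $f$ with a finite ratio for either cost objective. We will find a set of profiles on which $f$ must select the two extremes, and then show that it sometimes puts $F_1$ at the wrong one.

The two objectives differ by a factor of at most $n$. So for some constant $K$, every agent pays at most $K$ times the optimal maximum cost. This has two consequences.

- If exactly two locations are reported, both receive a facility.
- Suppose some agents are at $z$ and the rest lie in an interval $I$ at distance more than $(\alpha+1)(K+1)|I|$ from $z$. One facility is within $K|I|$ of $z$, and the other is within $(K+1)|I|$ of all of $I$. The latter is strictly cheaper at every point of $I$, so $I$ contains at most one facility. We call such a profile *separated*.

An *offer* is a pair $(y,F_j)$. Its *price* at $x$ is $|x-y|$ if $j=1$, and $\alpha|x-y|$ if $j=2$. Fix the reports outside a nonempty group $S$. The *menu* of $S$ consists of all offers that occur in outputs as the members of $S$ vary their reports arbitrarily. The *image set* $O_S$ is the set of locations of these offers. A *hole* is a component of $[0,1]\setminus O_S$. The next lemma adapts standard facts from [4,8].

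**Lemma 1.**

- *(a) If all of $S$ is at $x$, its members pay the minimum price at $x$ over the menu. This cost is continuous in $x$ and vanishes exactly on $O_S$, so $O_S$ is closed.*
- *(b) If agents move to the location of a facility, some facility remains at that location.*
- *(c) Let $u\in O_S$ be an endpoint of a hole. At all points of the hole sufficiently near $u$, the group $S$ is served by an offer located at $u$.*

*Proof.* Start from any reports of $S$ and change them to $x$ one at a time. By SP, the cost at $x$ never increases. The resulting minimum price is $\alpha$-Lipschitz in $x$. This proves (a), and (b) follows by taking $S$ to be the moving agents.

For (c), offers beyond the other end of the hole are too expensive when $x$ is near $u$. If $u$ is in the closure of the locations of $F_1$-offers, the minimum price is at most $|x-u|$, which only $(u,F_1)$ can attain. Otherwise the $F_1$-offers are bounded away from $u$, and $(u,F_2)$ is the unique cheapest offer near $u$. ∎

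The main step shows that two groups sharing a facility cannot create a short hole. We also use its mirror image.

**Lemma 2.** *Let $P,Q$ be disjoint nonempty groups, fix the other reports, and let $l<v$. Suppose that whenever $P$ is at $a$ and $Q$ is at $b$ with $l\le a\le b\le v$, the same facility is strictly cheaper for both groups, and it is located at $a$ if $a=b$. Then, with $P$ at $l$, the interval $(l,v)$ is not a hole of $Q$.*

*Proof.* Let $g(a,b)$ be the offer serving both groups. Either group can join the other, so each pays at most $\alpha(b-a)$. In particular,
$$\text{if } g(a,b) \text{ is an } F_2\text{-offer, it lies in } [a,b]. \tag{3}$$

This gives a *filling rule*. Let $P$ be at $a$, and let $w\in O_Q\cap[a,v]$. If $Q$ has no $F_1$-offer in $[a,w]$, then $[a,w]\subseteq O_Q$. Indeed, otherwise Lemma 1(c), applied at the right end of a hole in $[a,w]$, contradicts (3). The mirror rule holds for $P$.

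**Claim.** *Suppose $l\le a<b<v$ and $g(a,b)$ is located at $y>b$. Then there are points $b'\ge b$ arbitrarily close to $b$ such that, with $Q$ at $b'$, the group $P$ has no $F_1$-offer in $[a,b']$, and $O_P\cap[a,b']=[w,b']$ for some $w\in(a,b')$.*

By (3), $g(a,b)=(y,F_1)$. Take any positive $\eta<\min\{v-b,\ (y-b)/(\alpha+1)\}$. With $P$ at $a$, every offer of $Q$ has price at least $y-b$ at $b$. Consequently:

- offers at or left of $b$ are dearer than $(y,F_1)$ at $b+\eta$;
- $F_1$-offers right of $b$ are located at or beyond $y$;
- $F_2$-offers right of $b$ lie beyond $b+\eta$, so by (3) none of them is $g(a,b+\eta)$.

Hence $g(a,b+\eta)=(y,F_1)$ too.

Now put $Q$ at $b'\in\{b,b+\eta\}$. Since $P$ pays $y-a$ at $a$, it has no $F_1$-offer in $[a,y)$, and $a\notin O_P$. Also $b'\in O_P$. By filling, $O_P\cap[a,b']=[w,b']$ for some $w\in(a,b']$. We must exclude that $w=b'$ for both choices of $b'$.

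Suppose this happens. At any $a'\in(a,b)$, offers left of $a$ have price at least $y-a>y-a'$. So $g(a',b')$ is the cheaper of $(y,F_1)$ and $(b',F_2)$. The function $\psi(a')=(y-a')-\alpha(b-a')$ satisfies $\psi(a)\le0$ and $\psi(b)>\alpha\eta$. Choose $a'\in(a,b)$ with $0<\psi(a')<\alpha\eta$. Then
$$g(a',b)=(b,F_2),\qquad g(a',b+\eta)=(y,F_1).$$
At $b+\eta$, the group $Q$ pays $y-b-\eta>\alpha\eta$, but it could pay $\alpha\eta$ by reporting $b$. This contradiction proves the claim.

Suppose now that $(l,v)$ is a hole of $Q$ when $P$ is at $l$. By Lemma 1(c), $g(l,b)$ is located at $v$ for $b$ slightly below $v$. Apply the claim to obtain $l<w<b'<v$. With $Q$ at $b'$, the point $w$ is the right end of a hole of $P$. So for some positive $\delta<\min\{w-l,\ (\alpha-1)(b'-w)\}$, we have $g(a,b')=(w,F_2)$ for all $a\in(w-\delta,w)$.

For such $a$, the group $Q$ pays $\alpha(b'-w)>b'-a$ at $b'$, so it has no $F_1$-offer in $[a,w]$. Filling gives
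$$g(a,b)=(b,F_2)\quad\text{whenever } w-\delta<a<b<w. \tag{4}$$

Fix $b\in(w-\delta,w)$, and let $h(a)$ be the cost of $P$ at $a$ when $Q$ is at $b$. The set $T=\{a\in[l,b):g(a,b)\ne(b,F_2)\}$ contains $l$, because $b$ lies in the assumed hole. Its supremum $a^*$ is at most $w-\delta$. By continuity, $h(a^*)=\alpha(b-a^*)$. Choose $a\in T$ so close to $a^*$ that
$$h(a)>(\alpha-1)(b-a)\quad\text{and}\quad h(a)>\alpha(a^*-a).$$
Let $y$ be the location of $g(a,b)$.

- If $y\le a$, then $Q$ pays at least $h(a)+(b-a)>\alpha(b-a)$, which is impossible.
- If $a<y\le a^*$, then $h(a)\le\alpha(a^*-a)$, contrary to the choice of $a$.
- If $a^*<y\le b$, then $g(a,b)\ne(b,F_2)$ has price below $h(a^*)$ at $a^*$, contrary to Lemma 1(a).

Thus $y>b$. The claim now gives $b''\in[b,w)$ such that, with $Q$ at $b''$, the group $P$ pays zero just left of $b''$. This contradicts (4). ∎

A *partition* $(A,B,C)$ is an ordered partition of $N$ into three nonempty groups. Given a partition, $(a,b,c)$ denotes the profile with these groups at $a<b<c$. The next lemma plays the role of [4, Propositions 2.3 and 2.4].

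**Lemma 3.** *Suppose $(a,b,c)$ has no facility at $b$. Then $(a',b',c)$ has a facility at $a'$ whenever $b\le a'<b'<c$. Also, $(a,b',c')$ has a facility at $c'$ whenever $a<b'<c'\le b$.*

*Proof.* By symmetry we prove only the first statement. Keep $C$ at $c$. Let $\mathcal L$ be the set of $x\in[0,c)$ such that $(x,x+\delta,c)$ has a facility at $x$ for all small $\delta>0$. Define $\mathcal R\subseteq(0,c)$ in the same way using $(x-\delta,x,c)$.

If $(a',b',c)$ has no facility at $b'$, then $\mathcal L$ meets $[a',b')$. Indeed, $a'\in O_B$, so the hole containing $b'$ has a left end $u\in[a',b')$. Put $B$ at $u+\delta$ and then move $A$ to $u$. Lemma 1(c) and (b) show that $u\in\mathcal L$. Likewise, if there is no facility at $a'$, then $\mathcal R$ meets $(a',b']$. One of these alternatives holds in every separated profile, so $\mathcal L\cup\mathcal R$ is dense in $[0,c)$.

By hypothesis, $\mathcal L$ has a point below $b$. It thus suffices to exclude $l<r$ with $l\in\mathcal L$ and $r\in\mathcal R$. Given such a pair and $\eta>0$, join $l$ to $r$ by an increasing chain in $\mathcal L\cup\mathcal R$ with steps shorter than $\eta$. Some step goes from $l'\in\mathcal L$ to $r'\in\mathcal R$. In $(l',r',c)$, the facility serving $B$ is at a point $y$ with $|y-r'|\le\alpha\eta$, since $B$ could join $A$.

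Suppose $y>l'$. With $A$ at $l'$, the set $O_B$ contains $l'$ and $y$. By separation and $l'\in\mathcal L$, it omits all points just right of $l'$. So $B$ has a hole $(l',v)$ of length at most $(\alpha+1)\eta$. For small $\eta$, separation from $c$ gives the hypothesis of Lemma 2 on $[l',v]$, a contradiction. If $y\le l'$, then $A$ has a short hole ending at $r'$ when $B$ is at $r'$, and the mirror argument applies. ∎

We next pass to a region where each partition behaves uniformly.

**Lemma 4.** *There are an open interval $J$ and a nonempty set $Z\subseteq J$, each of whose points is a limit of $Z$ from both sides, such that every partition has exactly one of the following types.*

- *Central: for all $a<b<c$ in $J$, the profile $(a,b,c)$ has a facility at $b$.*
- *Extremal: for all $a<b<c$ in $J$, it has a facility at $a$ if $c\in Z$, and a facility at $c$ if $a\in Z$.*

*Proof.* Call $z$ *good* for a partition, with margin $m>0$, if both of the following hold:

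- $(a,b,z)$ has a facility at $a$ whenever $z-m<a<b<z$;
- $(z,b,c)$ has a facility at $c$ whenever $z<b<c<z+m$.

If $(a,b,c)$ has no facility at $b$, then $b$ is good. Indeed, by Lemma 3, $(b,b+\delta,c)$ has a facility at $b$, and hence none at $b+\delta$ for small $\delta$. Applying Lemma 3 to this profile gives the second condition. The first is symmetric. Since $O_B$ is closed, all points near $b$ are good as well.

Start with $J=(0,1)$ and consider the finitely many partitions in turn. Whenever one is not central on $J$, shrink $J$ to an open interval of points that are good for it. At the end, every point of $J$ is good for all noncentral partitions.

For some integer $m$, uncountably many points have margin $1/m$ for all these partitions. Shrink $J$ to an open interval shorter than $1/m$ that contains an uncountable set $Z_0$ of such points. All but countably many points of $Z_0$ are condensation points of $Z_0$ from both sides, and we let $Z$ consist of those. Every noncentral partition is then extremal.

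No partition has both types, as a separated profile with $c\in Z$ and $b$ near $a$ shows. ∎

For an extremal partition with $A$ and $C$ at $a,c\in Z$, both facilities are at the extremes for every $b\in(a,c)$. By Lemma 1(a),
$$O_B\cap(a,c)=\emptyset. \tag{5}$$

**Lemma 5.** *There is an agent $i^*$ such that every partition $(A,B,C)$ with $i^*\notin B$ is extremal. If $f$ is anonymous, every agent has this property.*

*Proof.* We establish three rules.

(i) *If $|B|\le n-3$, the type of $(A,B,C)$ depends only on $B$.* Suppose the partition is extremal and $|C|\ge2$. Take $c\in Z$ and $b$ near $a$. Moving one agent from $C$ to $a$ keeps a facility at $a$, so by separation there is none at $b$. The new partition is thus extremal. Moving an agent from $A$ to $C$ is symmetric. Such moves connect all ordered splits of a set of at least three agents into two nonempty parts.

(ii) *If $(T,P,Q)$ is central, then $(P,Q,T)$ is not.* Put $T$ and $P$ at $a<b$ in $J$, with $b-a$ small. When $Q$ is just right of $b$, there is a facility at $b$, and by separation none at $Q$'s location. When $Q$ is at a fixed point of $J$ farther right, there is a facility within $K(b-a)$ of it. So $Q$ has a hole $(b,v)$ with $v\in J$. Put $Q$ at $v-\delta$ and move $T$ to $v$. For small $\delta$, the resulting profile has a facility at $v$ and none at $v-\delta$.

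(iii) *If $(A,P\cup Q,C)$ is central and $(A,P,Q\cup C)$ is extremal, then $(P,A\cup Q,C)$ is central.* Here $A,P,Q,C$ are disjoint and nonempty. Suppose the last partition is extremal. Choose $a<s<c$ in $Z$ with $s$ very near $c$, and fix $A$ at $a$ and $C$ at $c$. The groups $P,Q$ satisfy the hypothesis of Lemma 2 on $[s,c]$. Indeed, the profiles are separated, and the two groups receive a facility when together, by centrality or because only two locations are occupied. Now put $P$ at $s$. Then $s\in O_Q$, and $c\in O_Q$ because $(A,P,Q\cup C)$ is extremal. By (5) for $(P,A\cup Q,C)$, no report of $Q$ produces a facility in $(s,c)$. So $(s,c)$ is a hole, contradicting Lemma 2.

Call a set *central* if it is the middle group of a central partition. By (i) and (ii),

$(*)$ there are no two disjoint central sets, each of size at most $n-3$, whose union is not $N$.

In particular, at most one singleton is central. Let $i^*$ be its member if it exists, and any agent otherwise. If $f$ is anonymous, no singleton is central, by symmetry.

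Suppose some central partition $(A,B,C)$ has $i^*\notin B$, and choose one with $|B|$ minimal. Then $B$ contains distinct agents $q,q'$, and no nonempty proper subset of $B$ is central.

**Case 1.** $|B|\ge3$. Rule (iii) and its mirror image show that $A\cup\{q\}$ and $C\cup\{q'\}$ are central. They are disjoint, each has at least two members, and their union is not $N$. Each therefore has size at most $n-3$, contradicting $(*)$.

**Case 2.** $|B|=2$. Since $n\ge5$, rule (i) lets us take $A$ to be any singleton outside $B$. For distinct $j,j'\notin B$, rule (iii) shows that $\{j,q\}$ and $\{j',q'\}$ are central. This again contradicts $(*)$. ∎

**Lemma 6.** *If all reports lie in $Z$, they are not all equal, and $i^*$ is a leftmost agent, then the facilities are at the two extreme reports.*

*Proof.* We use induction on the number of occupied locations. The case of two locations is known. Otherwise let $a<c$ be the extremes and let $j$ be an agent at $c$. The partition $(\{i^*\},N\setminus\{i^*,j\},\{j\})$ is extremal.

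Suppose there is no facility at $a$. By induction, the group at $a$ obtains a facility if it moves to the next occupied location $a_2<c$. So its hole containing $a$ has a right end $v\in(a,a_2]$. Put this group at $v-\delta$, and then move everyone except $i^*$ and $j$ to $v$. For small $\delta$, Lemma 1 gives a facility at $v$. Extremality and $c\in Z$ give another at $v-\delta$, which contradicts separation.

The mirror argument for the group at $c$, using $a\in Z$, gives a facility at $c$. In that argument $i^*$ stays leftmost, so the induction hypothesis applies. ∎

We can now prove the lower bounds. The idea is that an agent can report a distant location to attract $F_2$, which leaves $F_1$ near its true location.

**Theorem 5.** *With private locations and $n\ge5$, every SP mechanism has ratio at least $2\alpha$ for the maximum cost and at least $\alpha(n-3)$ for the total cost.*

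*Proof.* We may assume the ratio is finite. Choose $a<c<e$ in $Z$ with $\alpha(c-a)<e-c$. Choose $s\in Z\cap(a,c)$ so near $c$ that
$$\alpha(c-s)<s-a\quad\text{and}\quad(n-2)(s-a)\ge(n-3)(c-a).$$
Put $i^*$ at $a$, $n-3$ agents at $s$, one agent at $c$, and the last agent $k$ at $e$. By Lemma 6, the facilities are at $a$ and $e$.

**Case 1.** *$F_2$ is at $a$.* The maximum cost is $\alpha(c-a)$, whereas $\langle(a+c)/2,e\rangle$ achieves $(c-a)/2$. The total cost is at least $\alpha(n-2)(s-a)\ge\alpha(n-3)(c-a)$, whereas $\langle s,e\rangle$ achieves $c-a$.

**Case 2.** *$F_1$ is at $a$.* Move $k$ to $a+\delta\in Z$, with $\delta>0$ small. The facilities are now at $a$ and $c$. Agent $k$ can secure cost $\delta$ by reporting $e$, so $F_1$ must be at $a$. Each agent at $s$ then pays $\alpha(c-s)$.

The solution $\langle(s+c)/2,a\rangle$ has maximum cost $(c-s)/2$ for small $\delta$, which gives ratio $2\alpha$. The solution $\langle s,a\rangle$ has total cost at most $c-s+\alpha\delta$. Letting $\delta\to0$ gives ratio $\alpha(n-3)$. ∎

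Under anonymity the same deviation is available in both directions.

**Theorem 6.** *With private locations and $n\ge5$, every anonymous SP mechanism has ratio at least $\alpha(n-2)$ for the total cost.*

*Proof.* Suppose the ratio is smaller. By Lemmas 5 and 6, the facilities are at the extremes on every nonconstant profile in $Z$. Choose $e'<a<c<e$ in $Z$ with $\alpha(c-a)<\min\{a-e',e-c\}$.

Put one agent at $a$, one at $e$, and $n-2$ at $c$. The optimum is at most $c-a$, and placing $F_2$ at $a$ would cost $\alpha(n-2)(c-a)$. So $F_1$ is at $a$.

Now move the $n-2$ middle agents one at a time to arbitrary points of $Z\cap(a,c]$. At its new location, each strictly prefers $\langle a,e\rangle$ to $\langle e,a\rangle$ and could repeat its old report. So $F_1$ stays at $a$. Symmetrically, if one agent is at $e'$, one is at $c$, and the rest are in $Z\cap[a,c)$, then $F_1$ is at $c$.

Finally, put one agent at $a$, one at $c$, and the rest in $Z\cap(a,c)$, with an agent $j$ strictly left of the midpoint and an agent $k$ strictly right of it. If the output is $\langle c,a\rangle$, then $j$ gains by reporting $e$, which brings $F_1$ to $a$. If it is $\langle a,c\rangle$, then $k$ gains by reporting $e'$. Both contradict SP. ∎

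### 4.2 Maximizing the Minimum Utility

We apply the MidOrNearest rule (see [6]) separately to the two preference classes.

**Mechanism 3.** For $j=1,2$, let $I_j$ be the smallest closed interval containing the reports of the agents who prefer $F_j$. Put $F_j$ at the point of $I_j$ nearest to $\frac12$, or at $\frac12$ if there are no such agents.

**Theorem 7.** *With private locations and public preferences, Mechanism 3 is SP and $\max\{\frac32,\frac2\alpha\}$-approximate for the minimum utility.*

*Proof.* An agent cannot affect its second choice. Its first choice $F_j$ is at the median of $\frac12$ and the two endpoints of $I_j$, which no misreport brings closer. So the mechanism is SP.

Let $D$ be the largest length of the intervals $I_j$. Every agent has utility at least $1-\min\{D,\frac12\}$. If an optimal solution serves some agent by its second choice, the optimum is at most $1/\alpha$, and the ratio is at most $2/\alpha$. Otherwise the optimum is at most $1-D/2$, and the ratio is at most $(1-D/2)/(1-\min\{D,\frac12\})\le\frac32$. ∎

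For $\alpha\ge3$, this matches the lower bound of $\frac32$ proved in [3] on three-agent instances.

## 5 Extensions

Suppose agents may misreport both locations and preferences. A mechanism that is SP in this setting is in particular SP against location misreports, so Theorems 5 and 6 apply. The two-extremes mechanism ignores preferences and remains GSP, as observed in [3].

**Corollary 2.** *With private locations and preferences and $n\ge5$, the best ratio of an SP mechanism for the maximum cost is $2\alpha$. For the total cost it lies between $\alpha(n-3)$ and $\alpha(n-2)$, and it equals $\alpha(n-2)$ among anonymous mechanisms.*

## 6 Conclusion

For deterministic mechanisms and two facilities, $(\alpha+1)/2$ is the best guarantee over all $n$ for both cost objectives with private preferences. With private locations and $n\ge5$, the two-extremes mechanism is optimal for both, apart from an additive gap of $\alpha$ in the total cost ratio of non-anonymous mechanisms. We have not closed that gap, and most of the utility bounds are still not tight. Mechanism 1 is shown only to be SP, so it is open whether a GSP mechanism can match its ratio. Tight bounds for randomized mechanisms and for more than two facilities also remain to be found.
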